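# Data Recycling in Stochastic Mirror Descent: the Sample Complexity of Sparse and Low-Rank Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how many samples are needed to recover a sparse vector or a low-rank matrix from a stochastic first-order oracle. We assume only quadratic growth and a bound on the second moment of the oracle. Let $n$ be the dimension and $K$ the sparsity times the condition number. Known multistage mirror descent methods spend about $K\ln n$ new samples each time they halve the error. We show that the logarithm has to be paid only once. After $O(K\ln n)$ samples, the error of a one-pass method decays as $\exp(-cN/K)$ in the sample size $N$, until it reaches the noise level. If samples may be reused, it decays as $\exp(-\exp(cN/K))$. Both rates are minimax optimal, as is the dependence on dimension, noise and confidence. As an application, an $n\times n$ matrix of rank $s$ is recovered to exponentially small error from $O(sn\ln n)$ measurements drawn from any complex projective 3-design.

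## 1 Introduction

Suppose that a vector with $s$ nonzero entries, or a matrix of rank $s$, is observed through the Generalized Linear Regression (GLR) model

$$\eta_i=\mathfrak r(\langle\phi_i,x_*\rangle)+\xi_i,\qquad i=1,\dots,N.\tag{1}$$

Stochastic Approximation treats each observation $\omega=(\phi,\eta)$ as a random field $H(x,\omega)=\phi\,[\mathfrak r(\langle\phi,x\rangle)-\eta]$, whose mean vanishes at $x_*$. This leads to a general problem: find a sparse root of a field from unbiased observations of it. The difficulty is governed by $K=\nu s/\mu$, where $\mu$ measures the growth of the mean field away from $x_*$ and $\nu$ the growth of the second moment.

Bekri, Ilandarideva, Juditsky and Perchet [1] solve this problem, for smooth convex losses with sub-Gaussian noise, by a multistage mirror descent. Its preliminary phase uses about

$$K\cdot\ln n\cdot\ln(R/\epsilon)\tag{2}$$

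samples to reduce the error from $R$ to $\epsilon$. They also report, without analysis, an experiment in which all stages reuse the same data and the error still falls to the noise level. This raises two questions. How many samples does the problem need? How much of that number can be saved by recycling them? We answer both.

**Existing approaches and related works.** Multistage methods for sparse stochastic optimization were developed in [2], and linear convergence of the preliminary phase was obtained in [3, 1]. Later work added acceleration [4] and dependent observations [5]. All these methods draw new samples at each stage, and the stage length carries the factor $\ln n$. To our knowledge, (2) has not been improved for general oracles.

More is known for linear measurements. For isotropic and incoherent designs, the golfing scheme gives noiseless recovery with one logarithmic factor [6, 7]. Arguments based on restricted isometry cannot do as well, since Hadamard measurements need about $s\ln s\ln(n/s)$ rows for that property [8, 9]. For the sparse Fourier transform, Nakos, Song and Wang [10] reuse samples by rounding to a randomly shifted grid; see [11] for recent work on that problem.

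We borrow this rounding device, which goes back to Saks and Zhou [12]. A related device is used for finite sums in [13]. Our inner recursion combines matrix exponentiated gradient [14], spectral truncation [15] and parallel step sizes [16]. Keeping weights between stages is reminiscent of [17].

**Principal contributions.** We give a one-pass method in which the product $\ln n\cdot\ln(R/\epsilon)$ of (2) becomes a sum. The main new step is to charge the dimension-dependent cost of a stage to the growth of a weight matrix on the range of $x_*$. These charges telescope over the stages, even though the directions of a low-rank error change from one stage to the next.

Recycling then replaces $\ln(R/\epsilon)$ by $\ln s+\ln\ln(R/\epsilon)$. We prove matching lower bounds with and without recycling, so reuse of data gives an exponential saving in the dependence on accuracy. We need neither convexity, nor smoothness, nor light tails.

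**Organization and notation.** Section 2 states the problem, the algorithms and the main theorem. Section 3 treats regression. Proofs are in Appendix A, and Appendix B covers other sparsity structures and restricted growth.

Throughout, $E$ is the space of real symmetric, or of Hermitian, $n\times n$ matrices with a fixed block-diagonal pattern. We put $\langle x,y\rangle=\operatorname{tr}(xy)$ and write $\|\cdot\|_p$ for the Schatten norms. Scalar functions act on matrices through their eigenvalues.

We call $x$ *$s$-sparse* if its rank is at most $s$. For diagonal matrices, $E=\mathbf R^n$, the norms are the $\ell_p$-norms, and this is ordinary sparsity. Let $[x]_s$ be a nearest $s$-sparse point of $E$ in $\|\cdot\|_2$. If $x_*$ is $s$-sparse, then $\|[x]_s-x_*\|_2\le2\|x-x_*\|_2$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

## 2 Multistage Mirror Descent with Data Recycling

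### 2.1 Problem statement

An oracle is a measurable map $H:E\times\Omega\to E$, together with a distribution of $\omega\in\Omega$. The target $x_*\in E$ is $s$-sparse, and $\|x_*\|_2\le R$. Put

$$\Delta(x)=\langle\mathbf E H(x,\omega),\,x-x_*\rangle .$$

**Assumption [A].** For known $\nu\ge\mu>0$ and $\sigma\ge0$, and for all $x\in E$,

$$\Delta(x)\ge\mu\|x-x_*\|_2^2,\qquad \big\|\mathbf E\{H(x,\omega)^2\}\big\|_\infty\le\sigma^2+\nu\Delta(x).$$

For vectors, the second condition bounds the second moment of each coordinate separately. The smoothness and sub-Gaussian hypotheses of [1] imply it, with their constants $\nu$ and $\sigma_*^2$ doubled. We set $K=\nu s/\mu$.

A method with sample size $N$ has access to $H(\cdot,\omega_1),\dots,H(\cdot,\omega_N)$ for i.i.d. $\omega_i$, and may be randomized. A *one-pass* method evaluates each of these functions at one adaptively chosen point. A *recycling* method may evaluate them as often as it likes.

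Let $N_{\rm one}$ and $N_{\rm rec}$ be the smallest sample sizes with which methods of these two kinds can ensure

$$\operatorname{Prob}\{\|\widehat x-x_*\|_2>\epsilon\}\le\delta$$

on every instance satisfying [A].

### 2.2 Multiscale mirror descent algorithm

We first describe one stage. The numerical constants are chosen to make the proofs easy to check. Let

$$\gamma=(500\nu s)^{-1},\quad m=\lceil10^{10}K\rceil,\quad \psi(t)=\max\{-1,\min\{t,1\}\},\quad \ell(t)=\psi(t)^2-\psi(t).$$

Let $\bar a$ be the smallest power of two with $\bar a^2\ge\ln(4n)$, and let $\mathcal A=\{\pm1,\pm2,\pm4,\dots,\pm\bar a\}$.

A stage receives an $s$-sparse center $x_0$, a radius $r>0$, and a weight $W\in E$ with $W\succ0$ and $\operatorname{tr}W\le s$. Let $\Pi$ be the orthoprojector onto the range of $x_0$, and set

$$\bar\Pi=I-\Pi,\qquad \mathcal Pz=z-\bar\Pi z\bar\Pi,\qquad h=r/\sqrt s,\qquad \underline W=W+\Pi+\tfrac snI .$$

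Start from $v_0=0$ and $Q_{0,a}=|a|^{-3}\underline W$ for $a\in\mathcal A$. For $t=0,\dots,m-1$, take the next sample $\omega$ and compute

$$\begin{aligned}
y_t&=x_0+h\Big(v_t+\sum_{a}aQ_{t,a}\Big),& z_t&=\frac\gamma hH(y_t,\omega),\\
v_{t+1}&=\frac{v_t-\mathcal Pz_t}{1+2\lambda_t},& Q_{t+1,a}&=e^{-\lambda_ta^2}\exp\big(\ln Q_{t,a}+\ell(az_t)\big).
\end{aligned}\tag{3}$$

Here $\lambda_t$ is the smallest nonnegative number for which

$$\|v_{t+1}\|_2^2+\sum_aa^2\operatorname{tr}Q_{t+1,a}\le40s.\tag{4}$$

The initial state also satisfies (4). The stage returns

$$\bar y=\frac1m\sum_ty_t,\qquad\Lambda=\sum_t\lambda_t,\qquad\overline W=\underline W+\frac1{40}\sum_aQ_{m,a}.$$

Recursion (3) is a mirror descent on the convex set (4). The Euclidean variable $v$ corrects the directions already found. The entropic variables $Q_a$ search for new directions at amplitude $a$. One step needs $O(|\mathcal A|)$ spectral decompositions, which are trivial for vectors, and the solution of one scalar monotone equation.

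**Proposition 2.1.** *Let [A] hold and let $r\ge10^4\sigma/\sqrt{\mu\nu}$. Let $\Pi_*$ be the orthoprojector onto the range of $x_*$, and put*

$$\rho=\max\Big\{1,\frac{\|x_0-x_*\|_2}r\Big\},\qquad\Gamma=\frac1s\big\langle\Pi_*,\ln\overline W-\ln\underline W\big\rangle\ge0 .$$

*There is a random variable $X\ge0$, with $\operatorname{Prob}\{X>x\}\le1/x$ for all $x>0$, such that*

$$5\cdot10^6\,\frac{\|\bar y-x_*\|_2^2}{r^2}+40\Lambda\le\rho^2\big(5\Lambda+10^3\max\{1,\Gamma,X\}\big).\tag{5}$$

The dimension enters (5) only through $\Gamma$. The radius $r$ need not bound the error, and a large $\Lambda$ signals that $r$ is too small.

### 2.3 Main contribution: optimal multistage algorithms

**Algorithm 1 (one pass).** The input is a point $x^{\rm in}$, numbers $R\ge\epsilon>0$, and $\delta\in(0,1)$.

1. Set $r_{\min}=\epsilon/6$, $x^0=[x^{\rm in}]_s$ and $W^0=\frac snI$. Let $r_0$ be the smallest number $2^jr_{\min}$, $j\in\mathbf N$, that is at least $2R$. Let $J=\big\lceil6\log_2\frac{24nR}{s\delta\epsilon}\big\rceil$.
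2. For $k=0,\dots,J-1$, run a stage from $(x^k,r_k,W^k)$ on the next $m$ samples, and put $W^{k+1}=\overline W/4$.
   - If $\Lambda\le2\cdot10^4$, *accept*: $x^{k+1}=[\bar y]_s$ and $r_{k+1}=\max\{r_k/2,r_{\min}\}$.
   - Otherwise *reject*: $x^{k+1}=x^k$ and $r_{k+1}=2r_k$.
3. Return one of $x^0,\dots,x^{J-1}$ that lies within $\|\cdot\|_2$-distance $4r_{\min}$ of more than half of them. If there is none, return $x^0$.

Define the noise level $\epsilon_\sigma=6\cdot10^4\sigma/\sqrt{\mu\nu}$.

**Proposition 2.2.** *Let [A] hold, $\|x^{\rm in}-x_*\|_2\le R$ and $\epsilon\ge\epsilon_\sigma$. Algorithm 1 uses $Jm\lesssim K\ln\frac{2nR}{s\delta\epsilon}$ samples. With probability at least $1-\delta$, its output is within $\epsilon$ of $x_*$.*

**Algorithm 2 (recycling).** The input is $R>\epsilon>0$ and $\delta\in(0,1)$.

1. Set $T=\lceil\log_2(R/\epsilon)\rceil$, $R_j=2^{T-j}\epsilon$, $\vartheta=\delta/(4n^3T)$ and $p^0=0$.
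2. Identify $E$ isometrically with $\mathbf R^d$, where $d\le n^2$. Draw $\varsigma$ uniformly from $[0,1]^d$, and define coordinatewise
$$\operatorname{rd}_j(x)=\frac{R_j}n\Big(\Big\lfloor\frac{nx}{R_j}+\varsigma\Big\rfloor-\varsigma\Big).$$
3. For $j=1,2,\dots$, run Algorithm 1 with input $\big(p^{j-1},R_{j-1},\max\{\vartheta R_j,\epsilon\},\frac\delta{2T}\big)$, **always on the same samples**. If $\vartheta R_j\le\epsilon$, return its output. Otherwise apply $\operatorname{rd}_j$ to its output to obtain $p^j$.

**Proposition 2.3.** *Let [A] hold, $\|x_*\|_2\le R$ and $\epsilon\ge\epsilon_\sigma$. Algorithm 2 makes at most $T$ passes over $O\big(K\ln\frac{2nT}\delta\big)$ samples. With probability at least $1-\delta$, its output is within $\epsilon$ of $x_*$.*

Either algorithm serves as the *preliminary phase*. Accuracies below $\epsilon_\sigma$ are reached by an *asymptotic phase*, which restarts Algorithm 1 with decreasing step sizes (Appendix A.4). The resulting methods are optimal.

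**Theorem 2.1.** *Let $1\le s\le n$, $\delta\le1/8$, $\epsilon\le2^{-10}R$ and $\nu\ge300\mu$. For every block pattern of $E$,*

$$N_{\rm one}\asymp\frac{\nu s}\mu\left[\ln\frac n{s\delta}+\ln\frac R\epsilon\right]+\frac{\sigma^2s}{\mu^2\epsilon^2}\ln\frac n{s\delta},$$

$$N_{\rm rec}\asymp\frac{\nu s}\mu\left[\ln\frac n{s\delta}+\ln\min\Big\{\frac R\epsilon,\ s\ln\frac R\epsilon\Big\}\right]+\frac{\sigma^2s}{\mu^2\epsilon^2}\ln\frac n{s\delta}.$$

*The upper bounds hold for all $\nu\ge\mu$. They are attained by $s$-sparse estimates, for which $\|\widehat x-x_*\|_2\le\epsilon$ implies $\|\widehat x-x_*\|_1\le\sqrt{2s}\,\epsilon$.*

In particular, let $\sigma=0$ and $N\ge CK\ln(n/\delta)$ for a large absolute constant $C$. The minimax error is then

$$R\exp\{-\Theta(N/K)\}\ \text{ in one pass},\qquad R\exp\{-\exp\Theta(N/K)\}\ \text{ with recycling}.$$

**Remark 2.1.** The lower bound $K\ln\frac n{s\delta}$ is proved with convex quadratic losses that are smooth in the sense of [1]. So when $s\le\sqrt n$ and $\ln(R/\epsilon)\le n$, Algorithm 2 is optimal for such losses too. The instances that force the dependence on $R/\epsilon$ are not gradients of convex losses, and we do not claim that this dependence is necessary for convex losses.

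**Remark 2.2.** The guarantees hold for each fixed $x_*$, not for all signals at once. They concern the algorithms above; we do not analyze the unmodified recycling heuristic of [1]. Unlike [1], we work on all of $E$ and do not cover a constraint set or the full Reduced Strong Convexity assumption.

## 3 Sparse and low-rank generalized linear regression

### 3.1 Problem setting

Consider (1) with i.i.d. observations and $\phi\in E$. Assume that $\mathbf E\{\xi\mid\phi\}=0$ and $\mathbf E\{\xi^2\mid\phi\}\le\sigma_0^2$, and that the difference quotients of $\mathfrak r$ lie in $[\underline r,\overline r]$ with $\underline r>0$. Assume also that, for all $z\in E$,

$$\mathbf E\langle\phi,z\rangle^2\ge\kappa\|z\|_2^2,\qquad\big\|\mathbf E\{\langle\phi,z\rangle^2\phi^2\}\big\|_\infty\le\varkappa^2\,\mathbf E\langle\phi,z\rangle^2,\qquad\|\mathbf E\phi^2\|_\infty\le\varkappa^2.\tag{6}$$

**Proposition 3.1.** *Assumption [A] holds with $\mu=\underline r\kappa$, $\sigma=\sigma_0\varkappa$ and $\nu=\overline r^2\varkappa^2/\underline r$. If $\|\phi\|_\infty\le\varkappa$ almost surely, one may take $\nu=\overline r\varkappa^2$. Hence, for $\epsilon$ and $\delta$ as in Theorem 2.1, accuracy $\epsilon$ is reached with probability at least $1-\delta$ from*

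$$N\lesssim\frac{\nu s}{\underline r\kappa}\Big[\ln\frac n\delta+\ln\ln\frac R\epsilon\Big]+\frac{\sigma_0^2\varkappa^2s}{\underline r^2\kappa^2\epsilon^2}\ln\frac n{s\delta}$$

*observations.*

For the bounded regressors of [1] and $\ln(R/\epsilon)\le n$, the whole preliminary phase thus costs no more data, up to a constant, than a single stage of their method.

### 3.2 Rank-one measurements

In [A] the operator norm is taken after the expectation. For rank-one measurements this saves a factor of order $n$ over a bound on $\|\phi\|_\infty^2$. In this subsection $E$ consists of all Hermitian matrices, and $\epsilon,\delta$ are as in Theorem 2.1.

A random unit vector $a\in\mathbf C^n$ is a *3-design* if $\mathbf E(aa^*)^{\otimes3}$ is the same as for the uniform distribution on the sphere.

**Corollary 3.1.** *Let $a_i$ be drawn independently from a 3-design. With probability at least $1-\delta$, a fixed matrix $x_*$ of rank $s$ is recovered to accuracy $\epsilon$ from $O\big(sn[\ln\frac n\delta+\ln\ln\frac R\epsilon]\big)$ values $a_i^*x_*a_i$.*

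Multi-qubit stabilizer states form a 3-design. For them, Kueng, Zhu and Gross [18] proved recovery of all rank-$s$ matrices from $O(s^3n\ln n)$ measurements, and expected the cubic factor to be an artifact. Corollary 3.1 gives linear dependence on $s$ for each fixed matrix. For 4-designs, $O(sn)$ measurements are known to suffice [19].

A *coded diffraction pattern* [20] is the list $(a_k^*x_*a_k)_{k\le n}$, where $a_k=(w_je^{2\pi\mathrm ijk/n})_{j\le n}$. The mask entries $w_j$ are i.i.d., with $|w_j|\le M$, $\mathbf Ew_j=\mathbf Ew_j^2=0$, $\mathbf E|w_j|^2=1$ and $\mathbf E|w_j|^4=2$.

**Corollary 3.2.** *The same conclusion holds with $C(M)\,s\,[\ln\frac n\delta+\ln\ln\frac R\epsilon]$ independent coded diffraction patterns.*

For rank one, $O(\ln n)$ patterns were recently shown to suffice for PhaseLift [21].

## A Proofs

We write $\mathbf E_t$ for conditional expectation given the samples used before step $t$, and put $\chi(t)=\min\{t^2,|t|\}$.

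### A.1 Proof of Proposition 2.1

**1°. Decomposition of the error.** Write $x_*=h\sum_k\theta_ku_ku_k^*$, with at most $s$ orthonormal vectors $u_k$ and $\theta_k\ne0$. Put $b_k=\bar\Pi u_k$ and $w=\mathcal P(x_*-x_0)/h$. The map $\mathcal P$ is an orthoprojector on $E$, and $\bar\Pi x_0=0$. Therefore

$$\frac{x_*-x_0}h=w+\sum_k\theta_kb_kb_k^*,\qquad\|w\|_2^2\le\rho^2s,\qquad\sum_k\theta_k^2|b_k|^2=\frac{\|\bar\Pi(x_*-x_0)\|_2^2}{h^2}\le\rho^2s.\tag{7}$$

Moreover,

$$\sum_kb_kb_k^*=(\Pi_*-\Pi\Pi_*)(\Pi_*-\Pi\Pi_*)^*\preceq2\Pi_*+2\Pi.\tag{8}$$

Let $\tau_k=\max\{1,|\theta_k|/\rho\}$, so that $\sum_k\tau_k^2|b_k|^2\le2s$. Choose $a_k\in\mathcal A$ with the sign of $\theta_k$ and with the largest modulus not exceeding $\tau_k$. Put $p_k=\theta_k/a_k>0$ and $\alpha_k=p_k+\rho^2$.

We have $p_k\le\rho\tau_k/|a_k|$. The ratio $\tau_k/|a_k|$ is below 2 if $|a_k|<\bar a$, and is at most $\tau_k^2/\bar a^2$ otherwise. Also $\alpha_ka_k^2\le2\rho^2\tau_k^2$. Hence

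$$\alpha_k\le\rho^2\big(3+\tau_k^2/\bar a^2\big),\qquad\sum_k\alpha_ka_k^2|b_k|^2\le4\rho^2s.\tag{9}$$

**2°. One step of the recursion.** We use $e^{\lambda a^2}\ge1+\lambda a^2$, the Golden–Thompson inequality and Lemma A.1(i). They give

$$\langle z_t,aQ_{t,a}\rangle+\lambda_ta^2\operatorname{tr}Q_{t+1,a}\le\operatorname{tr}Q_{t,a}-\operatorname{tr}Q_{t+1,a}+6\langle Q_{t,a},\chi(az_t)\rangle.\tag{10}$$

Next, $v_t-v_{t+1}=\mathcal Pz_t+2\lambda_tv_{t+1}$, and both $v_t$ and $w$ lie in the range of $\mathcal P$. Thus

$$\begin{aligned}\tfrac12\|v_t-w\|_2^2-\tfrac12\|v_{t+1}-w\|_2^2={}&\langle z_t,v_t-w\rangle+2\lambda_t\langle v_{t+1},v_{t+1}-w\rangle\\&-\big[\langle\mathcal Pz_t,v_t-v_{t+1}\rangle-\tfrac12\|v_t-v_{t+1}\|_2^2\big].\end{aligned}$$

By (4), the bracket is at most

$$\mathcal R_t^{(1)}=\min\big\{\tfrac12\|\mathcal Pz_t\|_2^2,\ 2\sqrt{40s}\,\|\mathcal Pz_t\|_2\big\}.$$

Since $2\langle v,v-w\rangle\ge\|v\|_2^2-\|w\|_2^2$, we get

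$$\langle z_t,v_t-w\rangle+\lambda_t\|v_{t+1}\|_2^2\le\tfrac12\|v_t-w\|_2^2-\tfrac12\|v_{t+1}-w\|_2^2+\lambda_t\rho^2s+\mathcal R_t^{(1)}.\tag{11}$$

Put $\mathcal R^{(2)}_t=6\sum_a\langle Q_{t,a},\chi(az_t)\rangle$. Constraint (4) is an equality whenever $\lambda_t>0$, and $\sum_a\operatorname{tr}Q_{0,a}\le7s$. Summing (10) and (11) gives

$$\sum_t\Big\langle z_t,\frac{y_t-x_0}h-w\Big\rangle+40s\Lambda\le7s+\rho^2s\big(\tfrac12+\Lambda\big)+\sum_t\big(\mathcal R_t^{(1)}+\mathcal R_t^{(2)}\big).\tag{12}$$

**3°. Growth of the weights.** Let $D=\ln\overline W-\ln\underline W$. We have $\Pi+\frac snI\preceq\underline W\preceq\overline W$ and $\operatorname{tr}\overline W\le4s$. Operator monotonicity of the logarithm yields

$$0\preceq D\preceq\ln(4n)I\preceq\bar a^2I,\qquad\langle\Pi,D\rangle\le\langle\Pi,\ln\overline W\rangle\le4s.$$

Together with (8) and (9), this implies

$$\sum_k\alpha_kb_k^*Db_k\le6\rho^2\langle\Pi_*+\Pi,D\rangle+2\rho^2s\le\rho^2s(6\Gamma+26).\tag{13}$$

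Further, $Q_{m,a}\preceq40\overline W$ and $\ln(40|a|^3)\le a^2\ln40$. So for every $a\in\mathcal A$,

$$\sum_t\ell(az_t)=\ln Q_{m,a}-\ln Q_{0,a}+\Lambda a^2I\preceq D+a^2(\ln40+\Lambda)I.\tag{14}$$

Lemma A.1(ii), applied to the eigenvalues of $a_kz_t$, gives

$$-\theta_kz_t\preceq\big(p_k+\tfrac{\rho^2}2\big)\ell(a_kz_t)+\tfrac{\rho^2}2\ell(-a_kz_t)+\rho^2\chi(\theta_kz_t/\rho^2).$$

Evaluate this inequality on $b_k$, and sum over $t$ and $k$. Put $\mathcal R_t^{(3)}=\rho^2\sum_kb_k^*\chi(\theta_kz_t/\rho^2)b_k$. By (14), (13) and (9),

$$-\sum_t\Big\langle z_t,\sum_k\theta_kb_kb_k^*\Big\rangle\le\rho^2s\big(6\Gamma+26+4\ln40+4\Lambda\big)+\sum_t\mathcal R_t^{(3)}.$$

Now define

$$\zeta_t=\frac1s\Big[\frac{\langle z_t,y_t-x_*\rangle}h-\mathcal R_t^{(1)}-\mathcal R_t^{(2)}-\mathcal R_t^{(3)}\Big].$$

Adding (12) and using (7), we obtain the pathwise bound

$$\sum_t\zeta_t+40\Lambda\le\rho^2(5\Lambda+6\Gamma+50).\tag{15}$$

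**4°. Moments.** Put $d_t=\gamma r^{-2}\big(\Delta(y_t)+\sigma^2/\nu\big)$ and $V_t=d_t/500$. By [A],

$$\mathbf E_tz_t^2\preceq V_tI,\qquad\mathbf E_t\|\mathcal Pz_t\|_2^2\le2\mathbf E_t\langle\Pi,z_t^2\rangle\le2sV_t.$$

Use the quadratic branch of each minimum, together with (4) and (7). The three remainders then have conditional means at most $sV_t$, $240sV_t$ and $sV_t$. Hence

$$\mathbf E_t\zeta_t\ge\frac{\gamma\Delta(y_t)}{r^2}-242V_t\ge\frac{d_t}2-\frac{\gamma\sigma^2}{\nu r^2}.\tag{16}$$

Let $S$ be a Hermitian matrix determined by the past. Both $\langle S,z_t\rangle$ and $\langle S,|z_t|\rangle$ have conditional $L_2$-norm at most $\|S\|_1\sqrt{V_t}$. This follows by diagonalizing $S$ and using $(u^*zu)^2\le u^*z^2u$ for unit vectors $u$.

By (4) and (7), $\sum_a|a|\operatorname{tr}Q_{t,a}\le40s$ and $\sum_k|\theta_k||b_k|^2\le\rho s$. Since $v_t-w$ has rank at most $2s$,

$$\|y_t-x_*\|_1\le h\big[\sqrt{2s}\,(\sqrt{40s}+\rho\sqrt s)+40s+\rho s\big]\le52\rho sh.\tag{17}$$

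Now use the linear branch of each minimum. The four terms of $\zeta_t$ have conditional $L_2$-norms at most $52\rho$, $18$, $240$ and $\rho$ times $\sqrt{V_t}$. Therefore

$$\mathbf E_t\zeta_t^2\le311^2\rho^2V_t\le200\rho^2d_t.\tag{18}$$

The variables $d_t$ are bounded, by (17) and the inequality $\Delta(x)^2\le\|x-x_*\|_1^2(\sigma^2+\nu\Delta(x))$.

**5°. Conclusion.** Define

$$X=\frac1{800\rho^2}\Big[\sum_t\big(\mathbf E_t\zeta_t-\zeta_t-\tfrac14d_t\big)\Big]_+.$$

Apply the Dubins–Savage inequality with $\alpha=1/(800\rho^2)$ and $\beta=800\rho^2x$. By (18), it gives $\operatorname{Prob}\{X>x\}\le1/x$.

Our parameters satisfy $2\cdot10^7\le\gamma\mu m\le4\cdot10^7$, so $m\gamma\sigma^2/(\nu r^2)\le1$. By (16),

$$\sum_t\zeta_t\ge\tfrac14\sum_td_t-1-800\rho^2X.$$

Finally, [A] and Jensen's inequality give $\sum_td_t\ge\gamma\mu m\|\bar y-x_*\|_2^2/r^2$. Substituting into (15) proves (5), since $6+800+51\le10^3$. ∎

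### A.2 Auxiliary inequalities

We use three classical results.

- *Golden–Thompson* [22]: $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for Hermitian $A$ and $B$.
- *Operator monotonicity* [22]: $0\prec A\preceq B$ implies $\ln A\preceq\ln B$.
- *Dubins–Savage* [23]: let $M_k$ be a square-integrable martingale with $M_0=0$ and predictable quadratic variation $\langle M\rangle_k$. For $\alpha,\beta>0$,
$$\operatorname{Prob}\{\exists k:\ M_k\ge\alpha\langle M\rangle_k+\beta\}\le(1+\alpha\beta)^{-1}.$$

**Lemma A.1.** *For all real $t$, all $p\ge0$ and all $\rho>0$:*

(i) $e^{\ell(t)}\le1-t+6\chi(t)$;

(ii) $\big(p+\frac{\rho^2}2\big)\ell(t)+\frac{\rho^2}2\ell(-t)\ge-pt-\rho^2\chi(pt/\rho^2)$.

**Proof.** (i) Let $|t|\le1$. Then $\ell=t^2-t$ satisfies $\ell\le2$ and $|\ell|\le2|t|$. The function $(e^u-1-u)/u^2$ is increasing, so $e^\ell\le1+\ell+(e^2-3)t^2\le1-t+6t^2$. For $t>1$ we have $\ell=0$, and for $t<-1$ we have $\ell=2$. The claim is immediate in both cases.

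(ii) The left side equals $p\ell(t)+\rho^2\psi(t)^2$. For $|t|\le1$ it is at least $-pt$. For $|t|>1$ it is at least $\rho^2$, while the right side is at most $\rho^2\sup_u[u-\chi(u)]=\rho^2/4$. ∎

### A.3 Proofs of Propositions 2.2 and 2.3

**Proof of Proposition 2.2.** We have $r_k\ge r_{\min}\ge10^4\sigma/\sqrt{\mu\nu}$ and $\operatorname{tr}W^k\le s$. So Proposition 2.1 applies to each stage, conditionally on the past. Put

$$e_k=\|x^k-x_*\|_2,\quad M_k=\max\{e_k,r_k\},\quad U_k=\log_2\frac{M_k^2}{r_k},\quad Y_k=\max\{1,\Gamma_k,X_k\}.$$

**1°.** Inequality (5) has two consequences.

- If $Y_k\le100$ and $e_k\le2r_k$, then $20\Lambda\le4\cdot10^5$, and the stage is accepted.
- If the stage is accepted, then $e_{k+1}\le2\|\bar y-x_*\|_2\le\frac12M_k\max\{1,Y_k/100\}^{1/2}$.

Suppose first that $Y_k\le100$. There are three cases.

- The stage is rejected. Then $e_k>2r_k$, so $M_{k+1}=M_k$ and $U_{k+1}=U_k-1$.
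- The stage is accepted and $r_k>r_{\min}$. Then $r_{k+1}=r_k/2$ and $M_{k+1}\le M_k/2$, so $U_{k+1}\le U_k-1$.
- The stage is accepted and $r_k=r_{\min}$. Then $M_{k+1}\le\max\{M_k/2,r_{\min}\}$. Thus $U$ does not increase, and it drops by at least 2 if $e_k\ge2r_{\min}$.

Suppose next that $Y_k>100$. A rejection raises $U$ by at most 1, and an acceptance raises it by at most $1+\log_2(Y_k/100)$.

Let $f(y)=2+\log_2(y/100)$ for $y>100$, and $f(y)=0$ otherwise. In all cases,

$$\mathbf 1\{e_k\ge2r_{\min}\}\le U_k-U_{k+1}+f(\Gamma_k)+f(X_k).\tag{19}$$

**2°.** We sum (19) over $k<J$. First, $U_0-U_J\le\log_2(r_0/r_{\min})\le\log_2(24R/\epsilon)$.

Second, at stage $k$ we have $\underline W\succeq W^k$ and $\overline W=4W^{k+1}$. The gains therefore telescope:

$$\sum_k\Gamma_k\le J\ln4+\frac1s\big\langle\Pi_*,\ln W^J-\ln W^0\big\rangle\le J\ln4+\ln\frac{en}s.$$

Since $f(y)\le y/50$, we get $\sum_kf(\Gamma_k)\le0.03J+\frac1{50}\ln\frac{en}s$.

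Third, the tail bound for $X_k$ gives, conditionally on the past,

$$\mathbf E\,2^{f(X_k)/2}\le1+\tfrac15\mathbf E\big\{\sqrt{X_k}\,\mathbf 1\{X_k>100\}\big\}\le1.04.$$

By Markov's inequality, $\sum_kf(X_k)\le0.12J+2\log_2(1/\delta)$ with probability at least $1-\delta$.

On this event, the number of indices $k<J$ with $e_k\ge2r_{\min}$ is at most

$$0.15J+2\log_2\frac{24nR}{s\delta\epsilon}\le0.15J+\frac J3<\frac J2.$$

So more than half of the centers are within $2r_{\min}$ of $x_*$, and each of them qualifies in step 3. Any qualifying point is within $4r_{\min}$ of one of these centers, hence within $6r_{\min}=\epsilon$ of $x_*$. ∎

**Proof of Proposition 2.3.** Since $R_T=\epsilon$, there are at most $T$ rounds. In each round the ratio of radius to target lies in $[1,2/\vartheta]$. Each round therefore reads only the first $O(K\ln(2nT/\delta))$ samples.

Define the ideal points $p_*^0=0$ and $p_*^j=\operatorname{rd}_j(x_*)$. They satisfy $\|p_*^j-x_*\|_2\le R_j$ and do not depend on the samples. Condition on $\varsigma$ and apply Proposition 2.2 with a union bound. With probability at least $1-\delta/2$, every round started from its ideal point meets its target.

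The map $\operatorname{rd}_j$ is constant on the ball of radius $\vartheta R_j$ around $x_*$, unless some coordinate of $nx_*/R_j+\varsigma$ lies within $n\vartheta$ of an integer. The probability that this happens for some $j\le T$ is at most $2n^3\vartheta T=\delta/2$.

Outside these two bad events, induction gives $p^j=p_*^j$ in every round. The last round then returns a point within $\epsilon$ of $x_*$. ∎

### A.4 Proof of Theorem 2.1

**1°. Upper bounds.** Let $\bar\epsilon=\min\{R,\max\{\epsilon,\epsilon_\sigma\}\}$. Algorithm 1 or Algorithm 2 finds a point within $\bar\epsilon$ of $x_*$ with probability at least $1-\delta/2$. If $\bar\epsilon=R$, we take the origin instead. The respective costs are at most of order

$$K\Big[\ln\frac n{s\delta}+\ln\frac R\epsilon\Big]\qquad\text{and}\qquad K\Big[\ln\frac n{s\delta}+\ln\Big(s\ln\frac R\epsilon\Big)\Big].$$

A recycling method uses the cheaper of the two.

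If $\bar\epsilon>\epsilon$, let $i$ decrease from $\lceil\log_2(\bar\epsilon/\epsilon)\rceil-1$ to $0$. For each $i$, restart Algorithm 1 from the current point on new samples. Use radius $2^{i+1}\epsilon$, target $2^i\epsilon$ and failure probability $2^{-i-2}\delta$, and replace $\nu$ by

$$\nu_i=\frac{(6\cdot10^4\sigma)^2}{\mu4^i\epsilon^2}.$$

Since $2^i\epsilon<\bar\epsilon\le\epsilon_\sigma$, we have $\nu_i\ge\nu$, and Proposition 2.2 applies. These runs together fail with probability at most $\delta/2$. Their total cost is of order

$$\sum_i\frac{\nu_is}\mu\Big(\ln\frac n{s\delta}+i\Big)\lesssim\frac{\sigma^2s}{\mu^2\epsilon^2}\ln\frac n{s\delta}.$$

**2°. Form of the hard instances.** Put $p=144/K\le1/2$. Every oracle below has the form $H(x,\omega)=\mu(x-x_*)+Z(x,\omega)$, with $Z$ diagonal and centered. Then $\Delta(x)=\mu\|x-x_*\|_2^2$. Since $72\mu^2/(ps)=\mu\nu/2$, Assumption [A] holds if every entry of $Z$ has variance at most

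$$\sigma^2+\frac{72\mu^2}{ps}\|x-x_*\|_2^2.\tag{20}$$

In each construction $x_*$ is uniform on a finite set of candidates, at mutual distances above $2\epsilon$. A successful method therefore identifies $x_*$. We will use $1-p\ge e^{-2p}$.

**3°. Dimension and confidence.** Let $q=\lfloor n/s\rfloor$. Let $u_1,\dots,u_q$ be the unit-norm indicators of disjoint groups of $s$ diagonal positions, and let $P$ project onto their span. The candidates are $\pm Ru_j$. Take $\phi=\sum_j\pm u_j$ with independent uniform signs, and an independent $A\sim\mathrm{Bernoulli}(p)$. Set

$$H(x,\omega)=\mu(x-Px)+\frac{\mu A}p\langle\phi,x-x_*\rangle\phi.$$

The mean is $\mu(x-x_*)$. The entry variances are at most $\mu^2\|x-x_*\|_2^2/(ps)$, so (20) holds.

A sample depends on $x_*$ only through the sign of $\langle\phi,x_*\rangle$, and only when $A=1$. Given all $(A_i,\phi_i)$ and the method's randomness, the output takes at most $2^{\sum_iA_i}$ values as $x_*$ varies. The success probability is thus at most $(1+p)^N/(2q)$, which forces $pN\ge\ln q$.

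All $A_i$ vanish with probability $(1-p)^N$, and the method then fails with probability at least $1/2$. This forces $2pN\ge\ln\frac1{2\delta}$. Together, the two bounds give

$$N\gtrsim K\ln\frac n{s\delta}.\tag{21}$$

**4°. Accuracy, with recycling.** Let $s'$ be the largest power of two not exceeding $s$. Put

$$q=\min\Big\{s',\Big\lfloor\frac R{16\epsilon}\Big\rfloor\Big\},\qquad L=\Big\lfloor\frac12\log_4\frac R\epsilon\Big\rfloor.$$

Rows of a Hadamard matrix give orthonormal diagonal matrices $u_1,\dots,u_q$, with entries $\pm1/\sqrt{s'}$ on a common support of size $s'$. The candidates are

$$x_b=\frac R{\sqrt q}\sum_{j\le q}\sum_{l\le L}b_{jl}4^{-l}u_j,\qquad b\in\{0,1\}^{q\times L}.$$

If two digit strings first differ at position $l$, their base-4 values differ by at least $\frac234^{-l}$. Since $\sqrt q\,4^L\le R/(4\epsilon)$, the candidates are more than $2\epsilon$ apart. Their norms are at most $R$.

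Let $x_*=x_b$. For a query $x$, let $x_c$ be the nearest candidate, with a fixed rule for ties. Then $\|x_c-x_*\|_2\le2\|x-x_*\|_2$. With independent $A_{jl}\sim\mathrm{Bernoulli}(p)$, set

$$H(x,\omega)=\mu(x-x_c)+\frac{\mu R}{p\sqrt q}\sum_{j,l}A_{jl}(c_{jl}-b_{jl})4^{-l}u_j.$$

The mean is $\mu(x-x_*)$. Each entry has variance at most

$$\frac{\mu^2R^2}{pqs'}\sum_{j,l}(c_{jl}-b_{jl})^216^{-l}\le\frac{16}{15}\cdot\frac94\cdot\frac{\mu^2}{ps'}\|x_c-x_*\|_2^2\le\frac{20\mu^2}{ps}\|x-x_*\|_2^2,$$

so (20) holds.

The whole function $H(\cdot,\omega)$ depends on $b$ only through the digits with $A_{jl}=1$. If some digit is selected by none of the $N$ samples, the method fails with conditional probability at least $1/2$. Hence

$$\big(1-(1-p)^N\big)^{qL}\ge1-2\delta\ge\tfrac12.$$

It follows that $qL(1-p)^N\le1$, so $2pN\ge\ln(qL)$. Also $qL\gtrsim\min\{R/\epsilon,\,s\ln(R/\epsilon)\}$. This gives the second term of $N_{\rm rec}$ up to an additive $O(K)$, which (21) absorbs.

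**5°. Accuracy, in one pass.** Use the same candidates with $q=1$. If $c\ne b$, let $l_0$ be the first position at which they differ. Let $A\sim\mathrm{Bernoulli}(p)$, and let $G$ be an independent integer with $\operatorname{Prob}\{G\ge i\}=2^{-i}$ for $i\ge0$. Set

$$H(x,\omega)=\mu(x-x_c)+\frac{\mu RA}p\sum_{l=l_0}^{\min\{l_0+G,L\}}2^{l-l_0}(c_l-b_l)4^{-l}u_1,$$

where the sum is empty if $c=b$. The mean is again $\mu(x-x_*)$. The sum has norm at most $2\cdot4^{-l_0}\le3\|x_c-x_*\|_2/R$. So the entry variances are at most $9\mu^2\|x_c-x_*\|_2^2/(ps')$, and (20) holds.

After each query, tell the method $A$ and $G$. If $A=1$, also tell it the first $\min\{l_0+G,L\}$ digits of $b$, or all of them when $c=b$. This information determines the oracle's answer.

At any time the method knows a prefix of $b$, and the remaining digits are conditionally uniform. The first mismatch lies at most 2 positions beyond the prefix in expectation, and $\mathbf EG=1$. So each query lengthens the prefix by at most $3p$ in expectation.

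By Markov's inequality, the success probability is at most $\frac12+\frac{3pN}{2L}$. Therefore $N\ge L/(6p)\gtrsim K\ln(R/\epsilon)$.

**6°. Noise.** Let $\sigma>0$. When $Z$ does not depend on $x$, a sample is equivalent to one observation of $\mu x_*-Z$.

First take $u_1$ from 3°, the candidates $\pm2\epsilon u_1$, and $Z=\sigma\sqrt s\,gu_1$ with $g\sim\mathcal N(0,1)$. The Kullback–Leibler divergence between the two laws of the $N$ samples is $\mathrm{KL}=8N\mu^2\epsilon^2/(\sigma^2s)$. The Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-\mathrm{KL}}$, so

$$N\ge\frac{\sigma^2s}{8\mu^2\epsilon^2}\ln\frac1{4\delta}.\tag{22}$$

This suffices when $n<8s$.

For $n\ge8s$, let $Z$ have independent $\mathcal N(0,\sigma^2)$ diagonal entries. The sparse Varshamov–Gilbert lemma [24] provides $\mathcal M$ binary vectors with $s$ ones and pairwise Hamming distances at least $s/2$, where $\ln\mathcal M\ge\frac s8\ln(1+\frac n{2s})$. Multiply them by $3\epsilon/\sqrt s$ to obtain the candidates. Fano's inequality gives

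$$\frac{9N\mu^2\epsilon^2}{2\sigma^2}\ge(1-\delta)\ln\mathcal M-\ln2.$$

With (22), this yields $N\gtrsim\frac{\sigma^2s}{\mu^2\epsilon^2}\ln\frac n{s\delta}$.

The bounds of 3°, 4° and 6° hold for all methods, and that of 5° holds for one-pass methods. A maximum of three terms is comparable to their sum, so the theorem follows. ∎

### A.5 Proofs for Section 3

Write $z=x-x_*$.

**Proof of Proposition 3.1.** We have $H=\phi(c\langle\phi,z\rangle-\xi)$, where $c\in[\underline r,\overline r]$ is a function of $\phi$ and $x$. Hence

$$\Delta(x)=\mathbf E\{c\langle\phi,z\rangle^2\}\ge\underline r\,\mathbf E\langle\phi,z\rangle^2,\qquad\mathbf EH^2\preceq\mathbf E\{c^2\langle\phi,z\rangle^2\phi^2\}+\sigma_0^2\mathbf E\phi^2.$$

The general claim follows from (6). For bounded regressors, use $c^2\phi^2\preceq c\,\overline r\varkappa^2I$ instead. Taking a rank-one $z$ in (6) shows that $\kappa\le\varkappa^2$, so $\nu\ge\mu$. Theorem 2.1 gives the sample size. ∎

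**Proof of Corollary 3.1.** Take $\phi=n\,aa^*$, and put $S=(\operatorname{tr}z)^2+\|z\|_2^2$. For $k\le3$, the matrix $\mathbf E(aa^*)^{\otimes k}$ is the sum of the $k!$ permutation operators divided by $n(n+1)\cdots(n+k-1)$. Thus $\mathbf E\phi^2=nI$, $\mathbf E\langle\phi,z\rangle^2=\frac n{n+1}S$, and

$$\mathbf E\{\langle\phi,z\rangle^2\phi^2\}=\frac{n^3}{(n+1)(n+2)}\big[SI+2(\operatorname{tr}z)z+2z^2\big].$$

The bracket has operator norm at most $4S$. So (6) holds with $\kappa=1/2$ and $\varkappa^2=4n$. ∎

**Proof of Corollary 3.2.** Treat one mask as one sample, with $H=\frac1n\sum_k(a_k^*za_k)a_ka_k^*$. The moment conditions on the mask give $\Delta(x)=S$, with $S$ as above.

The matrix $n^{-1/2}[a_1,\dots,a_n]$ has operator norm at most $M$. Hence

$$H^2\preceq\frac{M^2}n\sum_k(a_k^*za_k)^2a_ka_k^*.$$

Each $a_k$ has independent, centered entries bounded by $M$. The Hanson–Wright and Khintchine inequalities give $\mathbf E(a_k^*za_k)^4\le C(M)S^2$ and $\mathbf E|a_k^*u|^4\le C(M)$ for unit $u$. By Cauchy–Schwarz, [A] holds with $\mu=1$, $\sigma=0$ and $\nu$ depending only on $M$. ∎

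## B Other sparsity structures and restricted growth

### B.1 Rectangular matrices and group sparsity

A rectangular matrix $y$ is represented by its dilation $\begin{pmatrix}0&y\\y^*&0\end{pmatrix}$. A group-sparse vector is represented by the block-diagonal matrix of the dilations of its groups. In both cases the sparsity doubles, and the problem lives on a subspace $E_0\subset E$.

Let $H_0$ satisfy [A] on $E_0$, and let $P$ project onto $E_0$. Define

$$H(x,\omega)=H_0(Px,\omega)+\mu(x-Px).$$

Then $\Delta(x)=\Delta_0(Px)+\mu\|x-Px\|_2^2$ and $H^2\preceq2H_0^2+2\mu^2\|x-Px\|_2^2I$. So $H$ satisfies [A] on $E$ with $\nu$ and $\sigma^2$ doubled. The upper bounds of Theorem 2.1 therefore cover all three standard sparsity structures of [1].

### B.2 Restricted growth

Suppose that some function $\Delta$ satisfies the two inequalities of [A], but is related to the mean field only by

$$\langle\mathbf EH(x,\omega),x-x_*\rangle\ge\Delta(x)-\beta_1\|x-x_*\|_1-\beta_2\|x-x_*\|_1^2.$$

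The term $\beta_1$ allows a bias at $x_*$, as arises under approximate sparsity. The term $\beta_2$ is the usual tolerance in restricted strong convexity.

The upper bounds of Theorem 2.1 remain valid if $\beta_2\le10^{-10}\mu/s$ and $\epsilon\ge6\cdot10^8\beta_1\sqrt s/\mu$. Indeed, every stage has $r\ge\epsilon/6$. By (17), the sum over $t$ of the lower bounds (16) decreases by at most

$$m\gamma\rho^2\big(52\beta_1\sqrt s/r+52^2\beta_2s\big)\le32\rho^2.$$

Since $857+32\le10^3$, inequality (5) still holds. The remaining proofs use the oracle only through Proposition 2.1.
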